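# How Much Disagreement Can a Team Tolerate? A Threshold for Assign and Appraise Dynamics on Complete Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assign and appraise model of Huang, Paccagnan, Mei, and Bullo, team members pass work to the colleagues they rate highly and revise their ratings according to observed performance. The model conserves disagreement: if two members differ by some factor on the relative merit of two colleagues, they differ by that factor forever. We ask how large this factor can be before it prevents the team from finding its optimal workload. For donor-controlled work flow on a complete appraisal network, we prove convergence to the optimum whenever the factor is at most $97+56\sqrt3\approx194$. This holds for every team size, every positive initial workload, and all performance functions admitted by the model. It also holds when a concave quadratic interference term is added to the team's utility. When such a term is allowed, the constant is optimal for every team size $n\ge4$. Without it, we construct teams that fail at every factor from $(47/3)^2\approx245.4$ on, and leave the exact constant open. The convergence proof combines a Lyapunov function built from matrix scaling with an entropy inequality for positive stochastic matrices.

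*Index Terms:* Appraisal networks, collective learning, matrix scaling, Birkhoff contraction coefficient.

## I. Introduction

Members of a team rarely agree on who is best at a task. When each member delegates work according to a private opinion, the resulting assignment combines many conflicting judgments. Observing performance may correct the assignment even if it never reconciles the judgments. This paper studies how much lasting conflict such a process can absorb.

### A. Problem description

We work with the assignment and appraisal (ASAP) model of Huang *et al.* [1]. Member $i$ holds an appraisal $a_{ij}$ of member $j$, sends work to $j$ at that rate, and updates the appraisal by a replicator rule. Huang *et al.* found a conserved quantity for each cycle of the appraisal network. As a consequence, the cross-ratios

$$\frac{a_{ij}/a_{il}}{a_{kj}/a_{kl}}$$

of a positive appraisal matrix never change. Each cross-ratio compares the opinions of $i$ and $k$ on the merit of $j$ relative to $l$. We call the largest one the *disagreement* $\Theta$ of the team.

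For three or more members, [1, Theorem 10] proves convergence to the optimal workload when the appraisal matrix has rank one, that is, when $\Theta=1$. For other matrices it proves convergence under a boundedness hypothesis on the trajectory. Our question is: *which values of $\Theta$ guarantee learning, whatever the size of the team and whatever its performance functions?*

### B. Contributions

Let $\Theta_*=(2+\sqrt3)^4=97+56\sqrt3$. All results concern donor-controlled work flow, entrywise positive appraisals, and performance functions satisfying Assumption 1 below.

(i) We prove that every team with $\Theta\le\Theta_*$ converges to its optimal workload from every positive initial workload (Theorem 12). Convergence is exponential if $\Theta<\Theta_*$. The members' performance functions need not be related to one another.

(ii) We construct a Lyapunov function whose derivative does not involve the performance functions. Its decrease follows from an inequality for stochastic matrices that holds in every dimension (Theorem 9).

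(iii) For every $n\ge4$, we show that $\Theta_*$ cannot be increased if the workloads of different members may interfere. In the original model, which has no interference, it cannot be increased to $(47/3)^2$ (Theorem 14). We do not determine the exact threshold in that case.

### C. Related works

*Appraisal networks and collective learning:* Mei *et al.* [2] introduced appraisal networks as a model of Wegner's transactive memory [3]. They prove convergence when the workload is set instantaneously to the eigenvector centrality, feedback acts through self-appraisals, and performance is a common function of the ratio of skill to workload. The work closest to ours is [1], from which we take the model and its reduction to lower dimension. The performance-entropy function of [1, Lemma 9] compares the appraisals with a fixed equilibrium matrix. Ours compares them with a matrix that moves with the workload.

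*Replicator dynamics with dynamic feedback:* Bianchin and Pasqualetti [4] study the loss of stability in traffic networks whose routing ratios follow a replicator rule. The cancellation behind our Lyapunov function is the one used for counterclockwise systems by Angeli [5] and, in potential games, by Martins *et al.* [6]. Here the difficulty is to prove that the work flow has the required dissipation property, and this depends on $\Theta$.

*Matrix scaling and contraction:* The number $\ln\Theta$ is Birkhoff's projective diameter [7]. Our moving reference matrix is a Sinkhorn scaling [8], and the variational problem defining it is that of the Donsker–Varadhan rate function [9]. To reduce Theorem 9 to two rows, we adapt the extreme-point argument with which Ordentlich and Polyanskiy [10] reduce strong data processing constants to binary inputs.

### D. Paper organization

Section II defines the model, and Section III collects its structural properties. Section IV proves the matrix inequality, which Section V uses to establish convergence. Section VI constructs teams that fail to learn.

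### E. Notation

We write $\mathbf 1$ for the all-ones vector, $\Delta_n$ for the probability simplex, and $\operatorname{int}(\Delta_n)$ for its set of positive vectors. Inequalities between matrices are entrywise. For a row-stochastic $B>0$, the unique $w\in\operatorname{int}(\Delta_n)$ with $B^\top w=w$ is denoted by $v_{\rm left}(B)$. The space $X=\mathbb R^n/\mathbb R\mathbf 1$ carries the norm $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. The Jeffreys divergence of $\nu',\nu\in\operatorname{int}(\Delta_n)$ is

$$J(\nu',\nu)=\sum_j(\nu_j'-\nu_j)\ln(\nu_j'/\nu_j).$$

It is jointly convex, and it is positive unless $\nu'=\nu$.

## II. Problem Framework and ASAP Model

### A. Workload and performance

A team of $n\ge2$ members shares a workload $w\in\operatorname{int}(\Delta_n)$. The performance of member $i$ is $p_i(w)$.

**Assumption 1** (Performance functions). The performances have the form

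$$p_i(w)=q_i(w_i)-(Cw)_i .$$

Each $q_i:(0,1]\to[0,\infty)$ is $C^1$, convex, integrable, and strictly decreasing, with $q_i(0^+)=\infty$. The *interference matrix* $C$ is symmetric and positive semidefinite.

The case $C=0$ is exactly [1, Assumption 1]. A nonzero $C$ lets one member's load affect the performance of another.

The vector $p$ is the gradient of the *total utility*

$$\mathcal H(w)=\sum_i\int_0^{w_i}q_i(s)\,ds-\tfrac12w^\top Cw,$$

which is continuous and strictly concave on $\Delta_n$. Its unique maximizer $w^{\rm opt}$ is positive because $q_i(0^+)=\infty$. Hence $w^{\rm opt}$ is the only point of $\operatorname{int}(\Delta_n)$ at which all performances are equal.

### B. Model description and problem statement

**Definition 2** (ASAP model with donor-controlled work flow [1]). The appraisal matrix $A$ and the workload $w$ evolve according to

$$\dot a_{ij}=a_{ij}\Big(p_j(w)-\sum_k a_{ik}p_k(w)\Big),\qquad \dot w=A^\top w-w. \tag{1}$$

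Throughout, $A(0)=A_0>0$ is row-stochastic and $w(0)=w_0\in\operatorname{int}(\Delta_n)$. The team *learns* if $w(t)\to w^{\rm opt}$.

**Definition 3** (Disagreement). For $A>0$, the *disagreement* and the *Birkhoff coefficient* are

$$\Theta(A)=\max_{i,j,k,l}\frac{a_{ij}a_{kl}}{a_{il}a_{kj}},\qquad \tau(A)=\frac{\sqrt{\Theta(A)}-1}{\sqrt{\Theta(A)}+1}.$$

Both quantities are invariant under transposition and under positive scalings of rows and columns. Since $\sqrt{\Theta_*}=7+4\sqrt3$, the condition $\Theta(A)\le\Theta_*$ is equivalent to $\tau(A)\le\sqrt3/2$. It holds, for example, if any two appraisals of the same person are within a factor of $13$.

## III. Properties of Appraisal Dynamics: Conserved Disagreement and Balanced Appraisals

Nothing in this section requires a bound on $\Theta$. For $x\in X$, define

$$\mathcal A(x)_{ij}=\frac{a_{ij}(0)e^{x_j}}{\sum_k a_{ik}(0)e^{x_k}},\qquad \mathcal M(A_0)=\{\mathcal A(x)\mid x\in X\}.$$

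The map $\mathcal A$ is injective, so it provides coordinates on $\mathcal M(A_0)$. The first lemma is the reduction of [1, Theorem 8] in these coordinates.

**Lemma 4** (Reduced dynamics and conserved disagreement). Under Assumption 1, every solution of

$$\dot x=p(w),\qquad \dot w=\mathcal A(x)^\top w-w \tag{2}$$

in $X\times\operatorname{int}(\Delta_n)$ exists for all $t\ge0$, and $(\mathcal A(x(t)),w(t))$ solves (1). In particular, the solution of (1) from $(A_0,w_0)$ corresponds to $x(0)=0$ and satisfies $\Theta(A(t))=\Theta(A_0)$.

*Proof.* The sum of the workloads is constant, and $\dot w_i\ge-w_i$ gives $w_i(t)\ge w_i(0)e^{-t}$. Thus $p(w(t))$ is bounded on bounded time intervals, and the solution is global. Differentiating $\ln\mathcal A(x)_{ij}$ gives (1). Finally, $\mathcal A(x)$ is a row and column scaling of $A_0$. ∎

The disagreement is a function of the cycle constants of [1]. Indeed, $c_{ij}=a_{11}a_{ii}a_{jj}/(a_{1i}a_{ij}a_{j1})$ is either $1$ or the constant of a cycle of length two or three, and

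$$\frac{a_{ij}a_{kl}}{a_{il}a_{kj}}=\frac{c_{il}c_{kj}}{c_{ij}c_{kl}}.$$

Positive matrices with equal cross-ratios are scalings of each other, and scalings preserve cycle constants. So $\mathcal M(A_0)$ consists of all positive row-stochastic matrices with the cycle constants of $A_0$.

We next find the appraisals in $\mathcal M(A_0)$ that would keep a given workload at rest. Let $\alpha=\min_{i,j}a_{ij}(0)$, and define

$$h_i(x)=\ln\Big(\sum_k a_{ik}(0)e^{x_k}\Big)-x_i,\qquad U(x,w)=w^\top h(x).$$

**Lemma 5** (Balanced appraisals, cf. [8]). For $w\in\operatorname{int}(\Delta_n)$,

$$\nabla_xU(x,w)=\mathcal A(x)^\top w-w,\qquad U(x,w)\ge\ln\alpha+\big(\min_iw_i\big)\operatorname{osc}(x). \tag{3}$$

The function $U(\cdot,w)$ is strictly convex on $X$ and has a unique minimizer $\bar x(w)$, which depends smoothly on $w$. The matrix $\bar A(w)=\mathcal A(\bar x(w))$ is the only $B\in\mathcal M(A_0)$ with $v_{\rm left}(B)=w$.

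*Proof.* The gradient is obtained by differentiation. The lower bound follows from $h_i(x)\ge\ln\alpha+\max_kx_k-x_i$. The second derivative in a direction $z$ is $\sum_iw_i\operatorname{Var}_i(z)$, where $\operatorname{Var}_i$ is the variance under row $i$ of $\mathcal A(x)$. This is positive for nonconstant $z$. Hence $U(\cdot,w)$ is coercive and strictly convex, and its minimizer is its only critical point. Smoothness follows from the implicit function theorem. ∎

The total utility stays finite on the boundary of the simplex, so its level sets do not keep the workloads away from zero. The following lemma supplies the compactness we need.

**Lemma 6** (Workloads return to the interior). Under Assumption 1, for every solution of (1) there are $\varepsilon>0$ and times $t_m\to\infty$ with $w(t_m)\ge\varepsilon\mathbf 1$.

*Proof.* Put $v_j=e^{x_j}/\sum_ke^{x_k}$, and let $q$ be the vector with entries $q_j(w_j)$. Then $a_{ij}\ge\alpha v_j$, so $\dot w_j\ge\alpha v_j-w_j$. Define

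$$Q(w)=\sum_j\int_0^{w_j}q_j(s)\,ds,\qquad \bar Q=\sum_j\int_0^1q_j(s)\,ds.$$

Since each $q_j$ is nonnegative and decreasing, $0\le w^\top q\le Q(w)\le\bar Q$. Therefore $\dot Q\ge\alpha v^\top q-\bar Q$, which gives

$$\int_0^tv^\top q\le\bar Q(1+t)/\alpha.$$

Let $\bar C$ be the largest absolute value of an entry of $C$. Then

$$\frac{d}{dt}\ln v_i=p_i-v^\top p\ge q_i-v^\top q-2\bar C.$$

Because $v_i(0)=1/n$ and $v_i\le1$, integration yields

$$\int_0^tq_i\le\ln n+\bar Q(1+t)/\alpha+2\bar Ct.$$

Thus $\liminf_{t\to\infty}\sum_iq_i(w_i(t))<\infty$. The claim follows from $q_i(0^+)=\infty$. ∎

## IV. A Dissipation Inequality for Positive Stochastic Matrices

This section is independent of the dynamics. Fix a row-stochastic $B>0$ with $\Theta(B)\le\Theta_*$ and a vector $z\in\mathbb R^n$. Define a vector $y$ and a row-stochastic matrix $A$ by

$$y_i=\ln\sum_jb_{ij}e^{z_j},\qquad a_{ij}=b_{ij}e^{z_j-y_i}. \tag{4}$$

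Our goal is to determine the sign of $(A^\top w-w)^\top(z-y)$ for $w=v_{\rm left}(B)$.

For $\mu\in\Delta_n$, let

$$R(\mu)=\mu^\top(A-B)z-J(A^\top\mu,B^\top\mu).$$

The function $R$ is concave because $J$ is jointly convex. By (4), it vanishes at every vertex of $\Delta_n$.

We also use the scalar functions

$$\phi(r)=\ln r+1-\frac1r,\qquad \psi(s)=\max_{r>0}\,(r-1)(s-\ln r).$$

The function $\phi$ is the derivative of $(r-1)\ln r$. It is an increasing bijection from $(0,\infty)$ to $\mathbb R$, with $\phi(1)=0$. The maximum defining $\psi(s)$ is therefore attained where $\phi(r)=s$, and $\psi(\phi(r))=(r-1)^2/r$. It follows that $\psi$ is strictly decreasing on $(-\infty,0]$, strictly increasing on $[0,\infty)$, and satisfies

$$\psi\big(\phi(e^{\pm2\eta})\big)=4\sinh^2\eta. \tag{5}$$

The constant $7$ in the next lemma equals $\frac12(\Theta_*^{1/2}+\Theta_*^{-1/2})$.

**Lemma 7** (A hyperbolic inequality). For all $\eta_1,\eta_2>0$,

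$$\cosh\eta_1\cosh\eta_2+7\sinh\eta_1\sinh\eta_2<\cosh\frac{\phi(e^{2\eta_1})-\phi(e^{-2\eta_2})}{2}.$$

*Proof.* Set $S=\sinh(\eta_1+\eta_2)$, $K=\cosh(\eta_1+\eta_2)$, and $\xi=e^{\eta_2-\eta_1}S>0$. The right side is

$$\cosh(\eta_1+\eta_2+\xi)=K\cosh\xi+S\sinh\xi,$$

and the left side is

$$4K-3\cosh(\eta_2-\eta_1)=4K-\frac32\Big(\frac\xi S+\frac S\xi\Big).$$

Using $2ab\le a^2+b^2$ and then $K^2=1+S^2$, we get

$$\begin{aligned}3K\Big(1-\frac{\xi^2}6\Big)&\le\frac32\Big[\frac\xi SK^2+\frac S\xi\Big(1-\frac{\xi^2}6\Big)^2\Big]\\&=\frac32\Big(\frac\xi S+\frac S\xi\Big)+S\Big(\xi+\frac{\xi^3}{24}\Big).\end{aligned}$$

The left side of the claim is thus at most $K(1+\xi^2/2)+S(\xi+\xi^3/24)$. This is less than $K\cosh\xi+S\sinh\xi$. ∎

**Lemma 8** (Two appraisers). Suppose that $\mu\in\Delta_n$ is supported on exactly two indices, at which $y$ takes different values. Then there is $c\in\mathbb R$ such that

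$$R(\mu)>\sum_i\mu_i\psi(y_i-c).$$

*Proof.* Label the two indices $1$ and $2$, with $y_1>y_2$. Put $\nu=B^\top\mu$, $\nu'=A^\top\mu$, and $s_j=z_j-\ln(\nu'_j/\nu_j)$. Then $R(\mu)=(\nu'-\nu)^\top s$, and (4) gives

$$e^{-s_j}=\frac{\mu_1b_{1j}e^{-y_1}+\mu_2b_{2j}e^{-y_2}}{\mu_1b_{1j}+\mu_2b_{2j}}. \tag{6}$$

In particular $y_2<s_j<y_1$. Adding a constant to $z$ adds the same constant to $y$ and $s$, and changes neither $A$ nor $R$. We may therefore assume that

$$\max_js_j=2\delta,\qquad\min_js_j=-2\delta,\qquad y_1=2\ell_1,\qquad y_2=-2\ell_2,$$

where $\ell_1,\ell_2>\delta\ge0$.

First, we bound $R(\mu)$ from below. From (6) and $\nu'_je^{s_j}=\nu_je^{z_j}$,

$$\sum_j\nu_je^{-s_j}+\sum_j\nu'_je^{s_j}=\sum_{i=1}^2\mu_i(e^{-y_i}+e^{y_i})=2\sum_{i=1}^2\mu_i\cosh2\ell_i.$$

The right side exceeds $2$, so $\delta>0$. Convexity of the exponential gives $e^{\pm s_j}\le\cosh2\delta\pm s_j\sinh(2\delta)/(2\delta)$. Hence

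$$\frac{\sinh2\delta}{2\delta}R(\mu)\ge4\sum_{i=1}^2\mu_i(\cosh^2\ell_i-\cosh^2\delta)>0.$$

Define $\eta_i>0$ by $\cosh\eta_i=\cosh\ell_i/\cosh\delta$. Since $\tanh\delta\le\delta$, we have $\sinh(2\delta)/(2\delta)\le\cosh^2\delta$, and so

$$R(\mu)\ge4\mu_1\sinh^2\eta_1+4\mu_2\sinh^2\eta_2. \tag{7}$$

Second, we use the bound on the disagreement. Rearranging (6) gives

$$\frac{b_{1j}}{b_{2j}}=\frac{\mu_2}{\mu_1}e^{\ell_1+\ell_2}\,\frac{\sinh(\ell_2+s_j/2)}{\sinh(\ell_1-s_j/2)}.$$

Let $N_\pm=\sinh(\ell_1\pm\delta)\sinh(\ell_2\pm\delta)$. Comparing a column where $s_j=2\delta$ with one where $s_j=-2\delta$ shows that $N_+/N_-$ is a cross-ratio of $B$. Thus $1\le N_+/N_-\le\Theta_*$, which implies

$$N_++N_-\le14\sqrt{N_+N_-}.$$

The addition formulas give

$$\begin{aligned}N_++N_-&=2\cosh^2\delta\,\big[\cosh(\ell_1+\ell_2)-\cosh\eta_1\cosh\eta_2\big],\\ \sqrt{N_+N_-}&=\cosh^2\delta\,\sinh\eta_1\sinh\eta_2.\end{aligned}$$

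Therefore $\cosh(\ell_1+\ell_2)\le\cosh\eta_1\cosh\eta_2+7\sinh\eta_1\sinh\eta_2$, and Lemma 7 yields

$$0<y_1-y_2<\phi(e^{2\eta_1})-\phi(e^{-2\eta_2}).$$

We can now choose $\theta\in(0,1)$ and $c\in\mathbb R$ with $y_1-c=\theta\phi(e^{2\eta_1})$ and $y_2-c=\theta\phi(e^{-2\eta_2})$. By (5) and the monotonicity of $\psi$ on each half-line, $\psi(y_i-c)<4\sinh^2\eta_i$ for $i=1,2$. Together with (7), this proves the lemma. ∎

The general case follows by concavity, as in [10].

**Theorem 9** (Dissipation inequality). Let $B>0$ be row-stochastic with $\Theta(B)\le\Theta_*$, and let $w=v_{\rm left}(B)$. For every nonconstant $z$, the matrix $A$ and vector $y$ in (4) satisfy

$$(A^\top w-w)^\top(z-y)>0.$$

*Proof.* Write $w'=A^\top w$. Suppose first that $y$ is constant. Then the expression equals $w^\top(A-B)z=\sum_iw_iJ(a_i,b_i)$, where $a_i$ and $b_i$ are the rows of $A$ and $B$. This is positive because $z$ is nonconstant.

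Now suppose that $y$ is nonconstant. By continuity, there is $c_0$ such that the numbers $\rho_j=\phi^{-1}(y_j-c_0)$ satisfy $w^\top\rho=1$. Define

$$P=\{\mu\in\Delta_n\mid\mu^\top\rho=1\},\qquad G(\mu)=\sum_j\mu_j\psi(y_j-c_0).$$

For $\mu\in P$ and any $c\in\mathbb R$,

$$\sum_j\mu_j\psi(y_j-c)\ge\sum_j\mu_j(\rho_j-1)(y_j-c-\ln\rho_j)=G(\mu). \tag{8}$$

The equality holds because $\sum_j\mu_j(\rho_j-1)=0$, so $c$ may be replaced by $c_0$.

The polytope $P$ is a hyperplane section of the simplex, so it has two kinds of vertices. A vertex of the first kind is supported on one index $j$ with $\rho_j=1$, and there $R=G=0$. A vertex of the second kind is supported on two indices with $\rho_i>1>\rho_k$. There $y_i>y_k$, so $R>G$ by Lemma 8 and (8).

Write $w\in P$ as a convex combination of vertices. Since $w>0$ and $\rho\ne\mathbf 1$, some vertex of the second kind has positive weight. As $R-G$ is concave, $R(w)>G(w)$.

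Finally, use $B^\top w=w$, and take $r=w'_j/w_j$ in the definition of $\psi(y_j-c_0)$. This gives

$$(w'-w)^\top z-J(w',w)=R(w)>G(w)\ge(w'-w)^\top y-J(w',w),$$

which is the claim. ∎

## V. Stability Analysis for Teams with Bounded Disagreement

Our Lyapunov function has two parts. One is the loss of utility. The other measures how far the appraisals are from balancing the current workload.

**Lemma 10** (Utility-imbalance function). Under Assumption 1, define on $X\times\operatorname{int}(\Delta_n)$ the function

$$V(x,w)=\big[\mathcal H(w^{\rm opt})-\mathcal H(w)\big]+\big[U(x,w)-U(\bar x(w),w)\big].$$

Then

(i) both brackets are nonnegative, and $V$ vanishes only at $(\bar x(w^{\rm opt}),w^{\rm opt})$;

(ii) along (2), with $A=\mathcal A(x)$ and $B=\bar A(w)$,

$$\dot V=-\sum_i\dot w_i\ln\frac{a_{ii}}{b_{ii}};$$

(iii) if $\Theta(A_0)\le\Theta_*$, then $\dot V\le0$, with equality exactly when $x=\bar x(w)$.

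*Proof.* Statement (i) follows from the uniqueness of $w^{\rm opt}$ and of $\bar x(w)$.

Regarding statement (ii), (3) gives $\nabla_xU(x,w)=\dot w$ and $\nabla_xU(\bar x(w),w)=0$. Since $\dot x=p$,

$$\dot V=-p^\top\dot w+\dot w^\top p+\dot w^\top\big(h(x)-h(\bar x(w))\big),$$

and the terms containing $p$ cancel. Let $z=x-\bar x(w)$. Then $A$ and $B$ are related by (4), and $h(x)-h(\bar x(w))=y-z$. Thus $\dot V=-\dot w^\top(z-y)$, where $z_i-y_i=\ln(a_{ii}/b_{ii})$.

Regarding statement (iii), we have $\Theta(B)=\Theta(A_0)$ and $v_{\rm left}(B)=w$. Theorem 9 gives $\dot V<0$ unless $x=\bar x(w)$, in which case $\dot w=0$ and $\dot V=0$. ∎

For the rate of convergence, and for Section VI, we need the linearization at the equilibrium. Let

$$x^*=\bar x(w^{\rm opt}),\qquad A^*=\mathcal A(x^*),\qquad W=\operatorname{diag}(w^{\rm opt}).$$

We use the inner product $\langle a,b\rangle=a^\top Wb$ and its norm. Let $E$ be the orthogonal complement of $\mathbf 1$, and let $\Pi$ be the orthogonal projection onto $E$. The matrix $T=A^*$ and its adjoint $T^\dagger=W^{-1}(A^*)^\top W$ are both row-stochastic and preserve $E$. On $E$, define

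$$M=I-T^\dagger T,\qquad\Gamma=\Pi(D+C)W,\qquad D=\operatorname{diag}\big(-q_i'(w_i^{\rm opt})\big).$$

A convex, strictly decreasing $q_i$ has $q_i'<0$ on $(0,1)$. Hence $\Gamma$ is self-adjoint and positive definite on $E$.

**Lemma 11** (Linearized dynamics). Under Assumption 1, write $x=x^*+z$ and $w=w^{\rm opt}+Wu$ with $z,u\in E$. Then

(i) the linearization of (2) at $(x^*,w^{\rm opt})$ is

$$\dot z=-\Gamma u,\qquad\dot u=Mz-(I-T^\dagger)u; \tag{9}$$

(ii) if $\Theta(A_0)<\Theta_*$, then (9) is exponentially stable.

*Proof.* Regarding statement (i), the first variation of $p$ is $-(D+C)Wu$. The first variation of $a_{ij}$ is $a^*_{ij}(z_j-(Tz)_i)$, so that of $A^\top w$ is $W(Mz+T^\dagger u)$. This gives (9).

Regarding statement (ii), let $\tau=\tau(A_0)<\sqrt3/2$. By the Birkhoff–Hopf theorem [7], [11], every positive row-stochastic matrix $B$ satisfies $\operatorname{osc}(B\chi)\le\tau(B)\operatorname{osc}(\chi)$ for all $\chi$. Apply this to $T$ and then to $T^\dagger$, starting from an eigenvector of $T^\dagger T$ in $E$. All eigenvalues of $T^\dagger T$ on $E$ are then at most $\tau^2$. So $T$ and $T^\dagger$ have norm at most $\tau$ on $E$, and $M$ is positive definite.

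For $\chi\in E$, substituting $\chi=M\chi+T^\dagger T\chi$ gives

$$\langle M\chi,(I-T)\chi\rangle=\big\|M\chi-\tfrac12T\chi\big\|^2+\tfrac34\|T\chi\|^2-\|T^\dagger T\chi\|^2. \tag{10}$$

This is at least $(\frac34-\tau^2)\|T\chi\|^2$, and it equals $\|\chi\|^2$ if $T\chi=0$. It is therefore positive for $\chi\ne0$.

Solutions of (9) satisfy $\ddot u+(I-T^\dagger)\dot u+M\Gamma u=0$. With $\chi=M^{-1}\dot u$, we obtain

$$\frac d{dt}\Big(\langle u,\Gamma u\rangle+\langle\dot u,M^{-1}\dot u\rangle\Big)=-2\langle M\chi,(I-T)\chi\rangle\le0.$$

The differentiated expression is a positive definite quadratic form in $(z,u)$. If it is constant along a solution, then $\dot u\equiv0$, which forces $u=0$ and $z=0$. By LaSalle's invariance principle, the linear system is asymptotically stable, and hence exponentially stable. ∎

We can now prove the main result.

**Theorem 12** (Convergence to optimal workload under bounded disagreement). Consider the ASAP model (1) under Assumption 1, with any $n\ge2$. Let $A_0>0$ be row-stochastic with

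$$\Theta(A_0)\le97+56\sqrt3,$$

and let $w_0\in\operatorname{int}(\Delta_n)$. Then

(i) $(A(t),w(t))\to(A^*,w^{\rm opt})$, where $A^*$ is the unique matrix in $\mathcal M(A_0)$ with $v_{\rm left}(A^*)=w^{\rm opt}$;

(ii) if $w_0=v_{\rm left}(A_0)$, then $\mathcal H(w(t))\ge\mathcal H(w_0)$ for all $t\ge0$;

(iii) if $\Theta(A_0)<97+56\sqrt3$, then the convergence is exponential.

*Proof.* Regarding statement (i), Lemma 10 shows that $V$ decreases from its initial value $V_0$ to a limit $V_\infty\ge0$. Since $U(\bar x(w),w)\le U(0,w)=0$, we have $U(x(t),w(t))\le V_0$. By (3),

$$\operatorname{osc}(x(t))\le\frac{V_0-\ln\alpha}{\min_iw_i(t)}. \tag{11}$$

By Lemma 6 and (11), the trajectory has an $\omega$-limit point in $X\times\operatorname{int}(\Delta_n)$.

Consider the solution of (2) starting at that point. By continuous dependence on initial conditions, $V=V_\infty$ along it. Lemma 10(iii) then gives $x=\bar x(w)$ at all times, so $\dot w=0$. Thus $w$ is constant, and $x$ is constant in $X$. The equation $\dot x=p(w)$ now says that all performances are equal, so $w=w^{\rm opt}$. We conclude that $V_\infty=0$.

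On the original trajectory, therefore, $\mathcal H(w(t))\to\mathcal H(w^{\rm opt})$. The function $\mathcal H$ is continuous on the compact set $\Delta_n$ and has a unique maximizer, so $w(t)\to w^{\rm opt}$. By (11), $x(t)$ is bounded in $X$. Each of its limit points $x$ satisfies $V(x,w^{\rm opt})=0$, so $x(t)\to x^*$.

Regarding statement (ii), if $w_0=v_{\rm left}(A_0)$, then $\bar x(w_0)=0$. Hence

$$\mathcal H(w^{\rm opt})-\mathcal H(w(t))\le V_0=\mathcal H(w^{\rm opt})-\mathcal H(w_0).$$

Statement (iii) follows from statement (i) and Lemma 11(ii), because the vector field in (2) is $C^1$. ∎

The limit satisfies $\Theta(A^*)=\Theta(A_0)$. The team thus reaches the optimal assignment with its disagreement undiminished.

## VI. Failure to Learn Beyond the Threshold

Above $\tau=\sqrt3/2$, the quadratic form (10) can take negative values. We turn this into an instability using a team with two factions of appraisers.

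### A. A team with two factions

Fix $n\ge4$ and $\tau,\kappa\in(0,1)$. Give each member two signs $f_i,g_i\in\{-1,1\}$, so that all four pairs occur. Choose $w^*\in\operatorname{int}(\Delta_n)$ that gives total weight $(1+\kappa ab)/4$ to the members with signs $(a,b)$. In the inner product weighted by $w^*$,

$$\langle f,\mathbf 1\rangle=\langle g,\mathbf 1\rangle=0,\qquad\|f\|=\|g\|=1,\qquad\langle f,g\rangle=\kappa.$$

Define

$$a^*_{ij}=w_j^*(1+\tau f_ig_j). \tag{12}$$

Here $f_i$ is the faction to which $i$ belongs, and $g_j$ is the faction that favors $j$. The matrix $A^*$ is positive and row-stochastic, with $v_{\rm left}(A^*)=w^*$ and

$$\Theta(A^*)=\Big(\frac{1+\tau}{1-\tau}\Big)^2.$$

We will choose performance functions with $w^{\rm opt}=w^*$, so that the notation of Section V applies. For $\chi\in E$,

$$T\chi=\tau\langle g,\chi\rangle f,\qquad T^\dagger\chi=\tau\langle f,\chi\rangle g,\qquad M\chi=\chi-\tau^2\langle g,\chi\rangle g.$$

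All three operators preserve the plane $E_2=\operatorname{span}(f,g)$. For $\zeta\in E_2$, set

$$\begin{aligned}m_0&=\langle M\zeta,\zeta\rangle=\|\zeta\|^2-\tau^2\langle g,\zeta\rangle^2,\\ m_1&=\langle M\zeta,T\zeta\rangle=\tau\langle g,\zeta\rangle\big(\langle f,\zeta\rangle-\tau^2\kappa\langle g,\zeta\rangle\big).\end{aligned} \tag{13}$$

**Lemma 13** (An unstable mode). Suppose that $m_1>m_0$, and let $k=2/(m_1-m_0)$. Consider (9) on $E_2\times E_2$, with $\Gamma$ replaced by $\Gamma_0u=k\langle\zeta,u\rangle\zeta$. This system has an eigenvalue with positive real part.

*Proof.* Let $d=1-\tau\kappa\in(0,1)$. For $\operatorname{Re}\lambda>0$, take $z=e^{\lambda t}\zeta$ and

$$u=e^{\lambda t}\Big(\frac{M\zeta}{\lambda+1}+\frac{T^\dagger M\zeta}{(\lambda+1)(\lambda+d)}\Big).$$

Since $(T^\dagger)^2=\tau\kappa T^\dagger$ on $E$, the second equation in (9) holds. The first holds exactly when

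$$\lambda^3+(1+d)\lambda^2+(d+km_0)\lambda+k(dm_0+m_1)=0.$$

At $\lambda=-(1+d)$, this cubic takes the value $k(m_1-m_0)-d(1+d)>0$. It therefore has a real root below $-(1+d)$. The three roots sum to $-(1+d)$, so one of the other two has positive real part. ∎

### B. Limits on the tolerable disagreement

In the next theorem, "almost every" refers to Lebesgue measure in the coordinates $(x,w)$.

**Theorem 14** (Teams that fail to learn). Let $n\ge4$.

(i) For every $\Theta>97+56\sqrt3$, there are performance functions satisfying Assumption 1 and a row-stochastic $A^*>0$ with $\Theta(A^*)=\Theta$, such that the team fails to learn from almost every initial condition in $\mathcal M(A^*)\times\operatorname{int}(\Delta_n)$.

(ii) If $\Theta\ge(47/3)^2$, the same holds with $C=0$ and $p_i(w)=s_iw_i^{-\gamma_i}$, where $s_i>0$ and the exponents $\gamma_i$ take two values in $(0,1)$.

*Proof.* Use (12) with $\tau=(\sqrt\Theta-1)/(\sqrt\Theta+1)$, and take

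$$q_i(w_i)=\sigma\,(w_i^*/w_i)^{\gamma_i},\qquad\sigma>0,\quad\gamma_i\in(0,1).$$

In both cases we will have $Cw^*=0$. Then $p(w^*)=\sigma\mathbf 1$, so $w^{\rm opt}=w^*$ and $DW=\sigma\operatorname{diag}(\gamma_i)$. We first choose the parameters so that (9) is unstable.

Regarding statement (i), let $\kappa=1/\sqrt3$ and $\zeta=f+\sqrt3g$. Then $\langle f,\zeta\rangle=2$, $\langle g,\zeta\rangle=4/\sqrt3$, and $\|\zeta\|^2=6$. With $\beta=2\tau/\sqrt3\in(1,2/\sqrt3)$, (13) gives

$$m_1-m_0=2\beta(2-\beta^2)-(6-4\beta^2)=2(\beta-1)(3+\beta-\beta^2)>0.$$

Take $k$ from Lemma 13, $C=k\zeta\zeta^\top$, and all $\gamma_i=1/2$. Then $Cw^*=0$ and $\Gamma=\Gamma_0+(\sigma/2)I$, which preserves $E_2$. By Lemma 13 and continuity of eigenvalues, (9) has an eigenvalue with positive real part when $\sigma$ is small.

Regarding statement (ii), we have $\tau\ge0.88$. Let $\zeta=f+g$ and

$$\kappa=\frac{1+\tau-\tau^2}{2\tau^2}\in(0,1).$$

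Then $\langle f,\zeta\rangle=\langle g,\zeta\rangle=1+\kappa$ and $\|\zeta\|^2=2(1+\kappa)$, so

$$\frac{m_1-m_0}{1+\kappa}=\tau(1+\kappa)(1+\tau-\tau^2\kappa)-2=\frac{(1+\tau+\tau^2)^2}{4\tau}-2.$$

The last expression increases on $[0.88,1)$, since its derivative has the sign of $3\tau^2+\tau-1$. It is positive at $0.88$ because $2.6544^2>7.04$. Thus $m_1>m_0$.

Take $k$ from Lemma 13, $C=0$, and $\sigma=2k\|\zeta\|^2$. Set $\gamma_i=1/2$ when $f_i=g_i$, and $\gamma_i=\varepsilon$ otherwise. The vectors $f+g$ and $f-g$ have disjoint supports and span $E_2$. They satisfy

$$\Gamma(f+g)=\Gamma_0(f+g),\qquad\Gamma(f-g)=\sigma\varepsilon(f-g),\qquad\Gamma_0(f-g)=0.$$

So $\Gamma$ preserves $E_2$ and tends to $\Gamma_0$ there as $\varepsilon\to0$. For small $\varepsilon>0$, system (9) again has an eigenvalue with positive real part.

It remains, in both cases, to pass from instability to failure to learn. Suppose that a solution of (2) has $w(t)\to w^*$. Then $p(w(t))$ is bounded, and so are $\dot A$ and $\ddot w$. Barbalat's lemma gives $\dot w\to0$. By (3),

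$$\nabla_xU(x(t),w^*)=\dot w-(A^\top-I)(w-w^*)\to0.$$

The function $U(\cdot,w^*)$ is convex with the unique minimizer $x^*$, so its gradient is bounded away from zero outside any neighborhood of $x^*$. Hence $x(t)\to x^*$. Learning thus requires convergence of the full state to the unstable equilibrium.

By the center-stable manifold theorem [12, Theorem III.7], all forward orbits that remain sufficiently close to this equilibrium lie in a $C^1$ submanifold of positive codimension. Every initial condition from which the team learns lies in the preimage of that submanifold under the time-$m$ map, for some integer $m\ge0$. These maps are local diffeomorphisms, so the union of the preimages has measure zero. ∎

## VII. Conclusion

On a complete appraisal network with donor-controlled work flow, the conserved cycle constants provide a guarantee of learning that does not depend on team size or on the performance functions in Assumption 1. For $n\ge4$, the largest disagreement for which the guarantee holds is exactly $97+56\sqrt3$ when interference is allowed. In the original model it lies between $97+56\sqrt3$ and $(47/3)^2$. In terms of the Birkhoff coefficient, this is the interval from $\sqrt3/2\approx0.866$ to $0.88$.

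The exact threshold without interference remains open. Our criterion also says nothing about appraisal matrices with zero entries, for which the disagreement would have to be replaced by a different function of the cycle constants.
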